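# Optimally Sparse Support Vector Machines Without Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

If a kernel predictor of norm $R$ has hinge loss $L$, then $O(R^2)$ support vectors suffice for classification error $L+\epsilon$, provided that noise is added to the score before it is thresholded. We ask how many are needed by the plain rule $\operatorname{sign}\langle w,\Phi(x)\rangle$. Writing $\rho=(L+\epsilon)/\epsilon$, the known bounds are $\Omega(R^2)$ and $O(\rho^2R^2)$. We show that the answer is $\Theta(\rho R^2)$, with no logarithmic gap.

The upper bound comes from a deterministic greedy procedure. Up to logarithmic factors, it needs no more examples or kernel evaluations than the Stochastic Batch Perceptron. The lower bound holds for the Gaussian kernel, and shows that an unregularized bias can reduce the support size by an unbounded factor.

If the coefficients must be nonnegative, as they are in an SVM, then the answer grows by a further factor of order $\sqrt{\log(1/\epsilon)/\log(2\rho)}$, unless $\epsilon$ is exponentially small in a power of $\rho$.

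## 1 Overview

A kernel classifier pays one kernel evaluation per support vector every time it is used. Chapter 3 of Cotter's thesis [8], based on work with Shalev-Shwartz and Srebro [10], determines how small this cost can be. Given a reference predictor of norm $R$ and hinge loss $L$, it finds a classifier with $O(R^2)$ support vectors and error $L+\epsilon$, and proves that $\Omega(R^2)$ are necessary.

That classifier is randomized: it adds uniform noise to its score before taking the sign. Every deterministic classifier in the thesis's comparison has a support size that depends on $\epsilon$. The best, found by the Perceptron and the Stochastic Batch Perceptron (SBP), use $O(\rho^2R^2)$ support vectors, where
$$\rho=\frac{L+\epsilon}{\epsilon}.$$
The thesis also reports that the noise hurts in practice, and recommends dropping it. This leaves a question: is the randomization only a convenience of the proof, and if not, what is it worth?

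We show that it is worth exactly a factor of $\rho$. With $k\gg R^2$ support vectors, the best error that the plain sign rule can guarantee is
$$\bigl(1+\Theta(R^2/k)\bigr)L,$$
whereas the known guarantees have $R/\sqrt k$ in place of $R^2/k$. At a fixed noise level, the support size drops from $R^2/\epsilon^2$ to $R^2/\epsilon$, and can drop no further.

Section 2 states the problem and gives the lower bound. Section 3 gives the matching algorithm. That algorithm may assign a support vector a coefficient of the "wrong" sign, so Section 4 studies what happens when this is forbidden. Section 5 discusses related work, and Section 6 contains the proofs.

## 2 Sparse SVMs

We fold each label into its feature vector, so that a distribution $\mathcal D$ over labeled examples becomes a distribution over points $z$ in the unit ball.

| Symbol | Definition | Name |
|---|---|---|
| $z$ | $y\Phi(x)$, where $K(x,x)\le1$ | Point |
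| $\mathcal L_{0/1}(w)$ | $\Pr\{\langle w,z\rangle\le0\}$ | Error of the sign rule |
| $\mathcal L_{\rm hinge}(w)$ | $\mathbb E(1-\langle w,z\rangle)_+$ | Hinge loss |
| $u$ | $\lVert u\rVert\le R$ and $\mathcal L_{\rm hinge}(u)\le L$ | Reference predictor |
| $\Lambda,\ \lambda$ | $\log(1/\epsilon),\ \log(2\rho)$ | Logarithmic factors |

*Table 1: Notation. Throughout, $R\ge10$, $L\ge0$, $\epsilon>0$ and $L+\epsilon\le1/4$, so that $\Lambda\ge\lambda$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.*

Let $S(R,L,\epsilon)$ be the least $k$ with the following property. For every kernel, and every finitely supported $\mathcal D$ that has a reference predictor, there are points $z_1,\dots,z_k$ in the support of $\mathcal D$ and a vector $v=\sum_i\alpha_iz_i$ with
$$\mathcal L_{0/1}(v)\le L+\epsilon .$$
Define $S^+(R,L,\epsilon)$ in the same way, but with $\alpha_i\ge0$. General distributions are treated in Section 3.3.

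### 2.1 Unregularized Bias

The randomized rule of [8] predicts $\operatorname{sign}(\langle v,\Phi(x)\rangle+b)$, with $b$ uniform on $[-1/2,1/2]$. Since $b$ is independent of $x$, some fixed value of $b$ does at least as well. A deterministic classifier *with a bias* therefore needs only $O(R^2)$ support vectors. This is consistent with the experiments of [8], which drop the noise but fit a bias.

Our question can thus also be read as asking what a bias is worth. For strictly positive definite kernels, such as the Gaussian, it is commonly regarded as dispensable [20, 23].

### 2.2 A Lower Bound

For sparsity, the bias is not dispensable. Surround one heavy negative example with many light, distant positive ones. A predictor of small norm can give every positive example a small positive margin. A sparse predictor must be negative at the center, and is then negative at every positive example that it has not stored.

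**Lemma 2.1.** *For the Gaussian kernel, there is a finitely supported distribution with a reference predictor on which every $v$ with $\mathcal L_{0/1}(v)\le L+\epsilon$ has at least $\rho R^2/16$ support vectors.*

*Proof.* In Section 6.1.

## 3 Learning Sparse SVMs

### 3.1 One Extra Constraint

As in [8], we start from a dense predictor $w$ and look for a sparse $v$ that mimics it. Matching every score to within a constant takes $O(R^2)$ support vectors, but may lose all the points of small margin. Matching every score to within $1/\rho$ takes $O(\rho^2R^2)$.

We need less than the latter. Suppose that all scores match to within $1/4$, and let
$$B=\{z:0<\langle w,z\rangle\le1/4\},\qquad g=\mathbb E[z\mid z\in B].$$
Points of margin above $1/4$ remain correct. On $B$ we have $\langle v,z\rangle\le1/2$, so
$$\Pr\{\langle v,z\rangle>0\mid z\in B\}\ \ge\ \max\{0,\,2\langle v,g\rangle\}.\tag{1}$$
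It is therefore enough to have constant accuracy at every point, and accuracy $1/\rho$ for the *single average* $g$, from one side only.

### 3.2 Finding Sparse Solutions

Let $Z$ be a finite set of points, and write $\lVert x\rVert_Z=\max_{z\in Z}|\langle x,z\rangle|$. Let $P_U$ be the orthogonal projection onto the span of $U\subseteq Z$.

**Algorithm 1.** Input: $Z$, $w$, a vector $g$ in the convex hull of $Z$, and an integer $k\ge1$. Start with $U=\emptyset$.

1. For $t=1,\dots,k$:
   - set $r_t=(I-P_U)g$ and $\mu_t=\lVert r_t\rVert_Z$;
   - choose $z_t\in Z$ and a sign $s_t$ with $s_t\langle r_t,z_t\rangle=\mu_t$;
   - set $x_t=s_t(I-P_U)z_t$, and add $z_t$ to $U$.
2. While $\lVert(I-P_U)w\rVert_Z>1/8$, add to $U$ a point attaining this maximum.
3. Take as candidates all $x_t$, and all $(r_a-r_b)/(\mu_a+\mu_b)$ with $a<b$ and nonzero denominator. Let $x$ be the candidate maximizing $\langle x,g\rangle$.
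4. Return $v=P_Uw+x/8$.

The idea is to profit from the first loop whether or not it converges. If the residual of $g$ becomes small, then projecting $w$ loses little in the direction $g$. If it stays large, then every iteration has made progress, and step 3 turns that progress into a direction which raises $\langle v,g\rangle$ while moving no score very far.

**Lemma 3.1.** *If $\lVert w\rVert\le R$, then Algorithm 1 returns a linear combination $v$ of at most $k+64R^2$ points of $Z$ with*
$$\lVert v-w\rVert_Z\le\frac14,\qquad\langle v,g\rangle\ge\langle w,g\rangle-\frac{20R^2}{k}.$$

*Proof.* In Section 6.2.

Together with (1) and Lemma 2.1, this answers our question.

**Theorem 3.2.** *For every finitely supported distribution with a reference predictor, and every $k\ge1$, some $v$ with at most $k+64R^2$ support vectors satisfies $\mathcal L_{0/1}(v)\le(1+27R^2/k)L$. Moreover,*
$$\frac{\rho R^2}{16}\ \le\ S(R,L,\epsilon)\ \le\ 65\rho R^2 .$$

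*Proof.* In Section 6.3.

### 3.3 Putting it Together

For an unknown distribution, the procedure is:

1. Train $w$ with the SBP.
2. Draw a fresh sample $Z$, and let $g$ be the mean of its points in $B$ (or any sample point, if there are none).
3. Run Algorithm 1 with $k=\Theta(\rho R^2)$, and predict $\operatorname{sign}\langle v,\Phi(x)\rangle$.

Since $v$ has $\rho R^2$ real parameters, one might expect it to need $\rho$ times more data than $w$. The spare factor of two in (1) prevents this, because the relevant probabilities need only be estimated to within constant factors.

**Theorem 3.3.** *Let $\mathcal D$ be any distribution with a reference predictor. With suitable parameters, and with probability at least $1-\delta$, the procedure returns a $v$ with $O(\rho R^2)$ support vectors and $\mathcal L_{0/1}(v)\le L+\epsilon$. It uses $\tilde O(\rho R^2/\epsilon)$ examples and $\tilde O(\rho^3R^4/\epsilon)$ kernel evaluations.*

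*Proof.* In Section 6.4.

Here $\tilde O$ hides logarithms of $R$, $1/\epsilon$ and $1/\delta$. Both costs equal those of the SBP alone. On $n$ points, the projections also take $O(nk^2)$ arithmetic operations.

## 4 Nonnegative Coefficients

SVM solvers, the Perceptron and the sparsifier of [8] all return coefficients $\alpha_i\ge0$. Algorithm 1 does not, and the next theorem shows that this cannot always be repaired.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that:*

*(a)* $\ S^+(R,L,\epsilon)\ge c\,\rho R^2\min\{\rho,\sqrt{\Lambda/\lambda}\}$;

*(b)* $\ S^+(R,L,\epsilon)\le C\rho R^2\min\{\rho,\sqrt\Lambda\}$;

*(c) if $\Lambda\le\rho^{1/40}$, then* $\ S^+(R,L,\epsilon)\le C\rho R^2\sqrt{\Lambda/\lambda}$.

*Proof.* In Sections 6.5–6.7.

For fixed $L>0$ and $\epsilon\to0$, part (c) gives $S^+=\Theta(\rho R^2)$, so nonnegativity costs only a constant. At the other extreme, when $\Lambda\ge\rho^2\lambda$, part (a) shows that the Perceptron's $\rho^2R^2$ is optimal among nonnegative expansions. The only range in which we do not determine $S^+$ up to constants is $\rho^{1/40}<\Lambda<\rho^2\lambda$. There, (a) and (b) differ by a factor of $O(\sqrt{\log\log(1/\epsilon)})$.

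The upper bounds round a dense expansion at random, without bias. Unbiasedness keeps enough of the small-margin points correct, and subgaussian tails protect the large-margin points, which costs $\sqrt\Lambda$. This randomness is used only to construct $v$; the resulting classifier is deterministic.

The further saving of $\sqrt\lambda$ comes from a dichotomy. Either the small-margin points share many directions, in which case the reference predictor can be improved, or they are nearly orthogonal, in which case sampling them sparsely creates unusually little noise.

## 5 Related Algorithms

| Classifier | Support size | Source |
|---|---|---|
| Randomized | $\Theta(R^2)$ | [8, 10] |
| Sign rule, SGD | $O(R^2/\epsilon^2)$ | [8] |
| Sign rule, dual decomposition | $\tilde O(\rho R^2/\epsilon)$ | [8] |
| Sign rule, Perceptron or SBP | $O(\rho^2R^2)$ | [8, 9] |
| Sign rule | $\Theta(\rho R^2)$ | Theorem 3.2 |
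| Sign rule, $\alpha\ge0$, when $\Lambda\le\rho^{1/40}$ | $\Theta(\rho R^2\sqrt{\Lambda/\lambda})$ | Theorem 4.1 |

*Table 2: Support sizes for error $L+\epsilon$, omitting the dependence on the confidence.*

### 5.1 Post-hoc Approximation

The closest work is [8, 10]. From it we take the problem, the benchmark $L+\epsilon$, and the plan of imitating a dense predictor to constant accuracy. The best upper bound on $S$ of which we were aware is the $O(\rho^2R^2)$ in Table 2.

The two loops of Algorithm 1 are the orthogonal greedy algorithm [12], known for kernels as $f$-greedy interpolation [21] and closely related to kernel matching pursuit [25]. The inequality for the decrease of its residual is standard. What we add is the reduction (1) and the use of differences of residuals in step 3.

Discrepancy methods for thinning kernel sums appear in Phillips and Tai [18], Karnin and Liberty [15], and Dwivedi and Mackey [13]. Lemma 6.2 below is an instance of that idea, using the Gram–Schmidt walk [2].

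### 5.2 Other Approaches

The Forgetron [11] and the Randomized Budget Perceptron [7] limit the support size online. For a budget $k\gg R^2$, the better of their guarantees multiplies the hinge loss by $1+O(R/\sqrt k)$. Projecting onto random examples gives $O(R^2/\epsilon)$ support vectors on separable data [1].

Reduced set methods [6] use support vectors that are not data points. Like the lower bound of [8], ours do not apply to them.

## 6 Proofs

### 6.1 Proof of Lemma 2.1

Let $K(x,x')=\exp(-\lVert x-x'\rVert^2)$, and set
$$q=L+2\epsilon\le\tfrac12,\qquad\theta=\frac{2\epsilon}{q},\qquad N=\left\lfloor\frac{R^2-1}{2\theta^2}\right\rfloor\ge\frac{R^2}{4\theta^2}.$$
Choose $\tau\in(0,1)$ so small that $(\theta+\tau)^2/(1-\tau^2)\le2\theta^2$. In $\mathbb R^N$, give the origin label $-1$ and probability $1-q$. Give each $x_j=\sqrt{\log(1/\tau)}\,e_j$ label $+1$ and probability $q/N$.

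We have $K(0,x_j)=\tau$, and $K(x_i,x_j)=\tau^2$ for $i\ne j$. Hence $\Phi(x_j)=\tau\Phi(0)+\sqrt{1-\tau^2}\,\phi_j$, where $\Phi(0),\phi_1,\dots,\phi_N$ are orthonormal. The vector
$$u=-\Phi(0)+\frac{\theta+\tau}{\sqrt{1-\tau^2}}\sum_j\phi_j$$
has norm at most $R$. Its score is $-1$ at the origin and $\theta$ at each $x_j$, so its hinge loss is $q(1-\theta)=L$.

Let $f$ be a kernel expansion on the data with error at most $L+\epsilon=q(1-\theta/2)$. Then $f(0)<0$, because the origin has probability at least $1/2$. If $x_j$ is not a support vector, the kernel values above give $f(x_j)=\tau f(0)<0$, so $x_j$ is misclassified. The number of support vectors is therefore at least
$$\frac{\theta N}{2}\ge\frac{R^2}{8\theta}\ge\frac{\rho R^2}{16}.\qquad\blacksquare$$

### 6.2 Proof of Lemma 3.1

Adding a point $z$ to $U$ reduces the squared norm of any residual $r$ by at least $\langle r,z\rangle^2$. Step 2 therefore adds at most $64R^2$ points. Every candidate lies in the span of the final $U$ and has $\lVert\cdot\rVert_Z\le1$. This gives the support bound, and $\lVert v-w\rVert_Z\le1/8+1/8$.

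Let $G=\langle x,g\rangle$ and $\mu=\min_t\mu_t$. The two kinds of candidate satisfy
$$\langle x_t,g\rangle=\mu_t,\qquad\langle r_a-r_b,g\rangle=\lVert r_a\rVert^2-\lVert r_b\rVert^2\ge\sum_{a\le t<b}\mu_t^2.\tag{2}$$

We claim that $G\ge k\mu/10$. This is immediate if $\mu=0$. Otherwise, for $j\ge0$, let $n_j$ be the number of $t$ with $2^j\mu\le\mu_t<2^{j+1}\mu$.

- If $n_j\ge1$, the first part of (2) gives $G\ge2^j\mu$.
- If $n_j\ge2$, let $a$ and $b$ be the first and last such $t$. The second part gives $G\ge(n_j-1)2^j\mu/4$.

Hence $n_j\le5G/(2^j\mu)$ for every $j$. Summing over $j$ gives $k\le10G/\mu$, as claimed.

Since $g$ is in the convex hull of $Z$, we have $\lVert r_t\rVert^2=\langle r_t,g\rangle\le\mu_t$. The final set $U$ therefore satisfies $\lVert(I-P_U)g\rVert^2\le\mu$, and
$$\langle v-w,g\rangle=-\langle w,(I-P_U)g\rangle+\frac G8\ \ge\ -R\sqrt\mu+\frac{k\mu}{80}\ \ge\ -\frac{20R^2}{k}.\qquad\blacksquare$$

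### 6.3 Proof of Theorem 3.2

Run Algorithm 1 on the support of $\mathcal D$ with $w=u$, and with $B$ and $g$ as in Section 3.1. If $B$ is empty, let $g$ be any point. Write $m=\langle u,z\rangle$ and $q=\mathcal D(B)\le4L/3$.

Every point with $m>1/4$ is classified correctly. By (1) and Lemma 3.1, the correctly classified part of $B$ has probability at least
$$q\langle v,g\rangle\ge\mathbb E[m\mathbf 1_B]-20qR^2/k .$$
Consequently,
$$\mathcal L_{0/1}(v)\le\Pr\{m\le0\}+\mathbb E[(1-m)\mathbf 1_B]+\frac{20qR^2}{k}\le\Bigl(1+\frac{27R^2}{k}\Bigr)L.$$
Taking $k=\lfloor27R^2L/\epsilon\rfloor+1$ gives $S\le65\rho R^2$. The lower bound is Lemma 2.1. ∎

### 6.4 Proof of Theorem 3.3

It suffices to obtain error $L+O(\epsilon)$ with probability $1-O(\delta)$.

**The dense predictor.** We use the following from [8]. With probability $1-\delta$, and within the stated numbers of examples and kernel evaluations, the SBP returns a $w$ with $\tilde O(\rho^2R^2)$ support vectors and
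$$\lVert w\rVert\le2R,\qquad\mathbb E\,\psi(\langle w,z\rangle)\le L+O(\epsilon).$$
Here $\psi\ge0$ is a smooth loss with $\psi\ge1$ on $(-\infty,0]$ and $\psi(m)=1-m-m^2+m^3$ on $[0,1]$. Chapter 2 of [8] bounds the norm and the empirical hinge loss. Its Section 1.6 then bounds the $\psi$-loss, using [22, Theorem 1], on the way to bounding the 0/1 loss.

Write $m=\langle w,z\rangle$. On $B$ we have $\psi(m)\ge1-5m/4\ge11/16$, so $q=\mathcal D(B)=O(L+\epsilon)$.

**Generalization.** Condition on $w$. Let $k=\lceil\rho R^2\rceil$, and let $k'=O(\rho R^2)$ be the support bound of Lemma 3.1. Let $n\ge2k'$ be the size of the fresh sample, and $\hat{\mathcal D}$ its empirical distribution.

Fix $k'$ sample indices and condition on those points. As $v$ ranges over their span, each of the families
$$\{z:m>1/4,\ \langle v,z\rangle\le0\},\qquad\{z\in B:\langle v,z\rangle>0\}$$
has VC dimension at most $k'$. Apply the relative deviation inequalities [5, Theorem 5.1] to the remaining points, and take a union bound over the at most $n^{k'}$ index sets. With probability $1-\delta$, every such set $A$ satisfies
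$$\mathcal D(A)\le1.1\,\hat{\mathcal D}(A)+\Delta,\qquad\hat{\mathcal D}(A)\le1.1\,\mathcal D(A)+\Delta,\qquad\Delta=O\Bigl(\frac{k'\log n+\log(1/\delta)}{n}\Bigr).$$
Bernstein's inequality gives the same comparisons for the means of the two fixed functions $\mathbf 1_B$ and $m\mathbf 1_B$.

For the returned $v$, the first set contains no sample point, so it has probability at most $\Delta$. Applying (1) and Lemma 3.1 to the sample shows that the second has probability at least
$$\frac{2}{1.21}\,\mathbb E[m\mathbf 1_B]-O(qR^2/k+\Delta).$$
Since $2/1.21\ge5/4$,
$$\mathcal L_{0/1}(v)\le\mathbb E\,\psi(m)+O(qR^2/k+\Delta)\le L+O(\epsilon+\Delta).$$
A sample of size $n=\tilde O(\rho R^2/\epsilon)$ makes $\Delta\le\epsilon$.

**Kernel evaluations.** The algorithm needs the kernel between each sample point and three sets: the support vectors of $w$, the sample points in $B$, and $U$. The second set has size $O((L+\epsilon)n)$, so all three have size $\tilde O(\rho^2R^2)$. Multiplying by $n$ gives the claim. ∎

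### 6.5 Proof of Theorem 4.1(a)

Let
$$t=\left\lfloor\min\left\{(\rho/1000)^2,\ \Lambda/(15\lambda)\right\}\right\rfloor .$$
If $t=0$, or if $\rho$ is below a large absolute constant, the claim follows from Lemma 2.1. Otherwise $L+\epsilon=\rho\epsilon\le\rho^{-14t}$. Set
$$q=L+4\epsilon,\quad\theta=\frac{4\epsilon}{q},\quad a=\frac R5,\quad k=\left\lfloor\frac{a^2\sqrt t}{32\theta}\right\rfloor,\quad d=\lceil\rho\rceil k,\quad N=\lceil\rho\rceil^4k.$$
Then $q\le1/3$, $\ 1/\rho\le\theta\le4/\rho$, $\ \theta\sqrt t\le1/250$ and $k\ge2t$. Since $k=\Omega(\rho R^2\sqrt t)$, it suffices to show that $k$ points are not enough.

**The distribution.** Choose $\sigma_1,\dots,\sigma_{2N}\in\mathbb R^d$, each of norm at most 2, with three properties:

1. $\lVert\sum_ix_i\sigma_i\rVert\ge\lVert x\rVert/2$ for every $x$ with at most $k$ nonzero entries.
2. $\frac1N\sum_{j\le N}\langle\sigma_j,s\rangle^2\le4\lVert s\rVert^2/d$ for every $s$.
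3. For every $s$, at least $N/10$ indices $j\le N$ have $\langle\sigma_{N+j},s\rangle\le-\lVert s\rVert/\sqrt d$.

For large $\rho$, independent $\mathcal N(0,I/d)$ vectors satisfy all of these with positive probability. The first is the restricted isometry property, since $d\gg k\log(N/k)$. The second is the usual bound on the norm of a Gaussian matrix. The third is uniform convergence over halfspaces, since $N\gg d$ and $\Pr\{\mathcal N(0,1)\le-1\}>0.15$. See [26] for all three.

Let $e_0,e_*,e_1,\dots,e_N$ be orthonormal and orthogonal to $\mathbb R^d$. The distribution is uniform within each of three groups:

| Group | Points | Total probability |
|---|---|---|
| Light points | $\frac\theta a(2e_*-e_0)+e_j+\theta^2\sigma_j$, for $j\le N$ | $q$ |
| Dense tests | $\frac1ae_0+\sigma_{N+j}$, for $j\le N$ | $(1-q)/2$ |
| Sparse tests | $\frac1ae_0-t^{-1/2}\sum_{j\in J}e_j$, for $t$-subsets $J$ of $\{1,\dots,N\}$ | $(1-q)/2$ |

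The vector $u=a(e_0+e_*)$ has margin $\theta$ on light points and margin 1 on tests, so its hinge loss is $L$. All points have norm at most 3, and $3\lVert u\rVert\le R$. Dividing the points by 3 and multiplying $u$ by 3 gives a valid instance with the same errors, so we work with the unscaled one.

Suppose that a nonnegative combination $v$ of at most $k$ points has error at most $L+\epsilon$. Let $\alpha_j$ be its coefficients on the light points, $A=\sum_j\alpha_j$, and $H$ the sum of its coefficients on tests. Let $s$ be its component in $\mathbb R^d$. Its other coordinates satisfy
$$v_0=\frac{H-\theta A}{a},\qquad v_*=\frac{2\theta A}{a},\qquad v_j\le\alpha_j .$$

**The light coefficients have bounded norm.** We must have $v_0/a>\lVert s\rVert/\sqrt d$, since otherwise property 3 gives error at least $1/30$. Rescale $v$ so that $v_0=a$. Then $\lVert s\rVert<\sqrt d$, and property 1 gives
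$$\lVert\alpha\rVert^2\le4d/\theta^4.\tag{3}$$

**Their sum is large.** The $j$th light point has margin
$$4\theta^2A/a^2-\theta+v_j+\theta^2\langle\sigma_j,s\rangle.$$
Suppose that $A\le a^2/(8\theta)$. This margin can then be positive only if $\alpha_j>0$ or $\langle\sigma_j,s\rangle>1/(2\theta)$. By property 2, the fraction of such $j$ is at most $k/N+16\theta^2<\theta/2$. The error would exceed $q(1-\theta/2)=L+2\epsilon$. Hence
$$A>\frac{a^2}{8\theta},\qquad H=a^2+\theta A<9\theta A .$$

**Too many sparse tests fail.** Let $x_j=\max(v_j,0)$ for $1\le j\le N$. Then $x_j\le\alpha_j$, and
$$\sum_jx_j\ge A-\sqrt t\,H\ge A/2 .$$
At most $k$ of the $v_j$ are positive, and at most $tk$ are negative. We can therefore choose a set $I$ of exactly $k$ indices which contains the support of $x$, and on which $v_j=x_j$.

Let $J$ be a uniformly random $t$-subset of $I$, and let $Y=t^{-1/2}\sum_{j\in J}x_j$. By the choice of $k$, and by Cauchy–Schwarz and (3),
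$$\mathbb EY\ge\frac{\sqrt t\,A}{2k}\ge2,\qquad\mathbb EY^2\le\frac{t\lVert x\rVert^2}{k}\le\rho^7 .$$
The Paley–Zygmund inequality gives $\Pr\{Y\ge1\}\ge\rho^{-7}$. The sparse test indexed by $J$ has margin $1-Y$, so it is misclassified when $Y\ge1$.

A random sparse test has $J\subseteq I$ with probability at least $(k/2N)^t\ge\rho^{-5t}$. The error of $v$ is thus at least $\rho^{-12t}/3>L+\epsilon$, a contradiction. ∎

### 6.6 Proof of Theorem 4.1(b)

Write $[m]=\min(1,\max(0,m))$ and $\bar{\mathcal L}(u)=1-\mathbb E[\langle u,z\rangle]$, where the brackets denote clipping. Thus $\bar{\mathcal L}(u)\le\mathcal L_{\rm hinge}(u)$. Let $Z_\theta$ be the set of points in the support of $\mathcal D$ with $\langle u,z\rangle\ge\theta$. The *mass* of a nonnegative combination is the sum of its coefficients. Put $T=4\Lambda$.

**Lemma 6.1.** *For $\theta>0$ and any vector $y$, there is a nonnegative combination $y'$ of $Z_\theta$, of mass at most $\lVert u\rVert\lVert y\rVert/\theta$, such that $\langle y',z\rangle\ge\langle y,z\rangle$ for all $z\in Z_\theta$.*

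*Proof.* Let $y'$ be the projection of $y$ onto the cone generated by $Z_\theta$. Then $y-y'$ lies in the polar cone, and $\lVert y'\rVert\le\lVert y\rVert$. The mass of $y'$ is at most $\langle u,y'\rangle/\theta$. ∎

**Lemma 6.2.** *If $w$ is a nonnegative combination of mass $A$, then there is a random nonnegative combination $w+e$ of the same points such that:*

- *$\mathbb Ee=0$, and $\mathbb E\exp(T\langle e,h\rangle)\le\exp(T/8)$ whenever $\lVert h\rVert\le1$;*
- *with probability at least $1-\epsilon$, it has at most $20(A+1)\sqrt\Lambda$ terms.*

*Proof.* We use the Gram–Schmidt walk [2]. Given vectors $p_i$ of norm at most 1 and numbers $x_i^0\in[-1,1]$, it produces random signs $x_i$ such that $Y=\sum_i(x_i-x_i^0)p_i$ satisfies
$$\mathbb E\exp\langle h,Y\rangle\le\exp(20\lVert h\rVert^2)\quad\text{for all }h.$$
In particular, $\mathbb EY=0$.

Write $w=\sum_i\alpha_iz_i$ and $s=1/(20\sqrt\Lambda)$, and let $f_i$ be the fractional part of $\alpha_i/s$. Apply the walk with $p_i=(z_i,1)/\sqrt2$ and $x_i^0=2f_i-1$. Replace $f_i$ by $(x_i+1)/2$.

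The resulting error satisfies $\mathbb E\exp(T\langle e,h\rangle)\le\exp(10T^2s^2)\le\exp(T/8)$. The new coefficients are $s$ times nonnegative integers. By the last coordinate of $Y$, these integers sum to at most $A/s+\sqrt{40\Lambda}$ with probability at least $1-\epsilon$. ∎

**Lemma 6.3.** *If $\mathbb EX=0$ and $\mathbb E\exp(\pm TX)\le\exp(T/4)$, then $\Pr\{m+X>0\}\ge[m]-\epsilon$ for every real $m$.*

*Proof.* The case $m\le0$ is trivial. For $m\ge1/2$, use $\Pr\{X\le-1/2\}\le\exp(-T/4)=\epsilon$. For $0<m<1/2$, take expectations in
$$\mathbf 1\{m+X>0\}\ge m+X-(X-\tfrac12)_+ ,$$
and use $\mathbb E(X-\frac12)_+\le\mathbb E\exp(T(X-\frac12))\le\epsilon$. ∎

**Lemma 6.4.** *For any vector $u$ and any $0<\theta\le1/2$, some nonnegative combination of $O((\lVert u\rVert^2/\theta+1)\sqrt\Lambda)$ points has error at most $(1+2\theta)\bar{\mathcal L}(u)+2\epsilon$.*

*Proof.* Apply Lemma 6.1 with $y=u$, and round the result by Lemma 6.2. By Lemma 6.3, each $z\in Z_\theta$ is correct with probability at least $[\langle u,z\rangle]-\epsilon$.

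The remaining points have total probability at most $2\bar{\mathcal L}(u)$ and clipped margin at most $\theta$. The expected accuracy is therefore at least $1-(1+2\theta)\bar{\mathcal L}(u)-\epsilon$. Outcomes with too many terms contribute at most $\epsilon$ to this expectation. ∎

Take $\theta=1/(2\rho)$. Lemma 6.4, after rescaling $\epsilon$ by a constant, gives $S^+=O(\rho R^2\sqrt\Lambda)$.

For the other bound, the Perceptron separates $Z_\theta$ in at most $R^2/\theta^2$ updates [17]. Its error is at most $L/(1-\theta)\le L+\epsilon$, so $S^+\le4\rho^2R^2$. ∎

### 6.7 Proof of Theorem 4.1(c)

Let $\kappa=\rho^{1/40}$. By part (b), we may assume that $\kappa$ exceeds a large absolute constant. It suffices to obtain error $L+O(\epsilon)$ under the weaker assumption $\Lambda\le2\kappa$, and then rescale $\epsilon$. We work in the finite-dimensional span of the data and $u$.

**A dense solution with capped coefficients.** Write $m(z)=\langle u,z\rangle$, and set
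$$Z=Z_{1/\rho},\qquad B=\{z\in Z:m(z)<1/4\}.$$
Let $w$ minimize
$$\frac12\lVert w\rVert^2+\frac{R^2}{\epsilon}\sum_{z\in B}\mathcal D(z)\bigl(m(z)-\langle w,z\rangle\bigr)_+$$
subject to $\langle w,z\rangle\ge[m(z)]$ for all $z\in Z\setminus B$.

Since $u$ is feasible with value at most $R^2/2$, we have $\lVert w\rVert\le R$, and the sum above is at most $\epsilon/2$. Points outside $Z$ have total probability at most $2L$ and clipped margin at most $1/\rho$. Hence
$$\sum_{z\in Z}\mathcal D(z)\,[\langle w,z\rangle]\ge1-L-3\epsilon.\tag{4}$$

The optimality conditions give $w=\sum_{z\in Z}\alpha_zz$, with $\alpha_z\ge0$ everywhere and $\alpha_z\le R^2\mathcal D(z)/\epsilon$ on $B$. Because $\sum_z\alpha_zm(z)=\langle u,w\rangle\le R^2$, the total mass is at most $\rho R^2$, and the mass outside $B$ is at most $4R^2$.

Let $\Sigma=\sum_{z\in B}\alpha_zzz^\top$. Let $P$ project onto its top $r=\lfloor\kappa^{20}R^2\rfloor$ eigenvectors, with $P=I$ if the dimension is smaller than $r$.

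**Case 1: $\sum_{z\in B}\alpha_z\lVert Pz\rVert\ge\kappa^{11}R^2$.** We improve the reference predictor. The cap on $\alpha_z$ gives
$$\sum_{z\in B}\mathcal D(z)\lVert Pz\rVert\ge\kappa^{11}\epsilon .$$
Let $u'=2u+\kappa^{-10}P\xi$, where $\xi$ is a standard Gaussian vector.

For $m>0$ and $|x|\le1/2$,
$$\tfrac12\bigl([2m+x]+[2m-x]\bigr)\ \ge\ [m]+\tfrac12|x|\,\mathbf 1\{m<1/4\}.$$
Indeed, if $m<1/4$, the larger of the two clipped values is $2m+|x|$. If $1/4\le m\le1/2$, it is at least $2m$. If $m>1/2$, both values are at least $[m]$.

The perturbation of the margin of $z$ is a centered Gaussian with standard deviation $\kappa^{-10}\lVert Pz\rVert$. It exceeds $1/2$ in magnitude with probability at most $\epsilon$. Its absolute value, counted only when at most $1/2$, has mean at least half its standard deviation. Hence
$$\mathbb E\,\bar{\mathcal L}(u')\le L-\kappa\epsilon/4+\epsilon .$$
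Gaussian concentration gives $\lVert u'\rVert\le4R$ except with probability at most $\epsilon$. So some outcome has both $\lVert u'\rVert\le4R$ and $\bar{\mathcal L}(u')\le L-\kappa\epsilon/4+2\epsilon$.

Apply Lemma 6.4 to this $u'$ with $\theta=\kappa/(16\rho)$. The error is at most $L-\kappa\epsilon/8+4\epsilon\le L$, and the number of terms is $O(\rho R^2\sqrt\Lambda/\kappa)=O(\rho R^2)$.

**Case 2: $\sum_{z\in B}\alpha_z\lVert Pz\rVert<\kappa^{11}R^2$.** Now $\operatorname{tr}(P\Sigma)<\kappa^{11}R^2$, so
$$\lVert(I-P)\Sigma(I-P)\rVert\le2\kappa^{-9}.\tag{5}$$
Let $B'=\{z\in B:\lVert Pz\rVert\le\kappa^{-28}\}$. Split $w=w_1+w_2$, where $w_1=\sum_{z\in B'}\alpha_zz$. By Markov's inequality, $w_2$ has mass at most $4R^2+\rho R^2/\kappa$.

*Sampling $w_1$.* Set
$$\gamma=\frac1{300}\sqrt{\frac\lambda\Lambda}\in[\kappa^{-1},1],\qquad p=\kappa^{-2},\qquad N=\left\lceil\frac{\rho R^2}{\gamma p}\right\rceil .$$
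Draw $z_1,\dots,z_N$ independently, each equal to $z\in B'$ with probability $\alpha_z/(\gamma pN)$, and to $0$ otherwise. Draw independent Bernoulli($p$) variables $b_i$. Then $v_1=\gamma\sum_ib_iz_i$ has mean $w_1$.

Let $\zeta_i=(I-P)z_i$ and $M=\sum_i\zeta_i\zeta_i^\top$. By (5), $\lVert\mathbb EM\rVert\le\kappa^{-5}$. Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at most 50. We have $v_1=w_1+e_1+e_2+y$, where
$$e_1=\gamma p\sum_i(\zeta_i-\mathbb E\zeta_i),\qquad e_2=\gamma\,\Pi\sum_i(b_i-p)\zeta_i,$$
$$y=\gamma\sum_i\bigl(b_iPz_i-\mathbb E\,b_iPz_i\bigr)+\gamma(I-\Pi)\sum_i(b_i-p)\zeta_i .$$
We show that $e_1+e_2$ is harmless noise, and that $y$ is short.

*The noise.* Fix $h$ with $\lVert h\rVert\le1$. The summands of $T\langle e_1,h\rangle$ are bounded by $2T\gamma p\le1$, so
$$\mathbb E\exp(T\langle e_1,h\rangle)\le\exp\bigl(T^2\gamma^2p^2\lVert\mathbb EM\rVert\bigr)\le\exp(T/16).$$
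For $e_2$ we use the Kearns–Saul inequality [16, 3], which holds for all real $x$:
$$\mathbb E\exp\bigl(x(b_i-p)\bigr)\le\exp\left(\frac{(1-2p)\,x^2}{4\log((1-p)/p)}\right).$$
We have $\sum_i\langle\Pi\zeta_i,h\rangle^2\le50$ and $\log((1-p)/p)\ge\log\kappa\ge\lambda/80$. Conditionally on the $z_i$, therefore, $e_2$ has mean zero and
$$\mathbb E\exp(T\langle e_2,h\rangle)\le\exp(1000\,T^2\gamma^2/\lambda)\le\exp(T/16).$$

*The remainder.* The first sum in $y$ has independent centered terms of norm at most $2\gamma\kappa^{-28}$. The squares of these bounds total at most $8\kappa^{-14}R^2$. By Hoeffding's inequality in Hilbert space [19], this sum has norm above $R/\kappa$ with probability at most $2\exp(-\kappa^{12}/16)$.

For the second sum we use the following bound [24], valid for $\beta>0$ and any sum $M$ of independent positive semidefinite matrices of norm at most 1:
$$\mathbb E\operatorname{tr}\exp(\beta M)\le\operatorname{tr}\exp\bigl((e^\beta-1)\,\mathbb EM\bigr).$$
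With $e^\beta=\kappa^5$, it gives $\mathbb E\operatorname{tr}(\exp(\beta M)-I)\le2\kappa^5N$. Every $x>50$ satisfies $x\le\kappa^{-240}(e^{\beta x}-1)$, so
$$\mathbb E\operatorname{tr}\bigl((I-\Pi)M\bigr)\le N/\rho^5 .$$
The second sum thus has expected squared norm at most $\gamma^2pN/\rho^5\le2R^2/\rho^4$. Together with Markov's inequality, these bounds give $\lVert y\rVert\le2R/\kappa$ with probability at least $1-1/\rho$.

*Assembling the classifier.* Apply Lemma 6.1 to $-y$. This gives a nonnegative combination $y'$, of mass at most $\rho R\lVert y\rVert$, with $\langle y+y',z\rangle\ge0$ on $Z$. Conditionally on all the draws so far, round $w_2+y'$ by Lemma 6.2, with error $e_3$. Then
$$v=v_1+(w_2+y'+e_3)=w+(y+y')+(e_1+e_2+e_3)$$
is a nonnegative combination of data points.

By successive conditioning, $X=\langle e_1+e_2+e_3,z\rangle$ satisfies the hypotheses of Lemma 6.3. For $z\in Z$ we have $\langle v,z\rangle\ge\langle w,z\rangle+X$. Hence (4) gives
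$$\mathbb E\,\mathcal L_{0/1}(v)\le L+4\epsilon .$$

With probability at least $1-3/\rho$, all of the following hold: $\lVert y\rVert\le2R/\kappa$, the size bound of Lemma 6.2 is met, and $\sum_ib_i\le2Np$. On this event, the number of terms in $v$ is at most
$$2Np+O\bigl((R^2+\rho R^2/\kappa)\sqrt\Lambda\bigr)=O\bigl(\rho R^2\sqrt{\Lambda/\lambda}\bigr).$$
Conditionally on the event, the expected error is at most $(L+4\epsilon)/(1-3/\rho)=L+O(\epsilon)$. Some outcome therefore has both the required size and the required error. ∎
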